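# Second-Hand Memorization: What a Strong Student Retains of Its Weak Teacher's Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weak-to-strong model of Oh, Song and Yun (2025), a linear CNN labels fresh data for a two-layer ReLU CNN, and each network memorizes noise patches from its own sample. We show that the student also memorizes the *teacher's* noise patches, which it never sees. This happens through hard labels alone, with far fewer samples than dimensions.

The student's normalized output on such a patch is asymptotically Gaussian, with a mean that is an explicit multiple of $\sqrt{n_{\rm st}/n_{\rm wk}}$, where $n_{\rm st}$ and $n_{\rm wk}$ are the two sample sizes. For a data-scarce teacher, we find the sharp threshold at which the student recalls every one of the teacher's labels from noise alone. We also determine the optimal membership test for an observer of the entire pseudo-labeled set. In the data-abundant regime, one query to the student attains this optimum, and it can do so while the student's test error vanishes.

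## 1 Introduction

A strong model trained on a weak model's predictions can outperform its supervisor (Burns et al., 2024). Explanations include benign overfitting (Wu and Sahai, 2025), overlap between easy and hard patterns (Shin et al., 2025), and elicitation of latent features (Awano and Suzuki, 2026).

Oh et al. (2025) prove the effect for gradient descent on patch data. Their linear teacher fits its sample partly by memorizing noise, and it guesses at random on inputs containing only hard signals. Their analysis treats these guesses as label noise for the student to overcome. However, each guess is computed from the noise the teacher memorized. The student fits the guesses, so it may acquire the teacher's memories as well.

Leakage through distillation is known empirically. Jagielski et al. (2023) infer membership in a teacher's training set from its student, and Borkar et al. (2026) observe inherited memorization in distilled language models. The closest theoretical work is by Behrens and Zdeborová (2025). They give leakage thresholds for logistic regression with *soft* labels and a sample size proportional to the dimension. Work on subliminal learning (Cloud et al., 2025; Chen et al., 2026) studies the transfer of traits between closely related models.

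These works do not quantify how much of a teacher's sample passes through hard labels to a different architecture, and they give no matching limit for all students. We therefore ask:

> *When a student corrects its teacher's mistakes, how much does it retain about the data that caused them?*

### 1.1 Summary of Contributions

- We determine how strongly each network memorizes each type of example, across the whole range from scarce to abundant data (Theorem 3.2). The late-phase analyses of Oh et al. (2025) and Han et al. (2025) keep $n\cdot\mathrm{SNR}^2$ bounded, whereas we allow it to diverge.
- We derive the limiting law of the student's output on the teacher's noise patches (Theorem 3.3) and a sharp threshold for recalling all their labels (Theorem 3.4).
- We find the optimal membership test based on the pseudo-labeled data, which bounds the leakage of every student. With abundant data, the ReLU student attains this bound (Theorem 3.5).
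- We show that maximal leakage is compatible with vanishing test error, and that one further round of hard labeling then removes the leakage (Theorem 3.6).

## 2 Problem Setting

The data, networks and training rules are those of Oh et al. (2025).

### 2.1 Data Distribution

Fix orthogonal nonzero vectors $\mu_{\pm1},\nu_{\pm1}\in\mathbb R^d$. The *easy signals* $\mu_{\pm1}$ have norm $\|\mu\|$, and the *hard signals* $\nu_{\pm1}$ have norm $\|\nu\|$. Let $S$ be their orthogonal complement, $\Pi_S$ the projection onto $S$, and $D=d-4$.

**Definition 1.** An example $(X,y)$ has a uniform label $y\in\{\pm1\}$ and three patches in random order. One is a noise patch $\xi\sim\mathcal N(0,\sigma_p^2\Pi_S)$. Of the other two, $c$ equal $\mu_y$ and the rest equal $\pm\nu_y$, with independent uniform signs. The *type* $c$ is $2$ (easy-only), $1$ (both-signal) or $0$ (hard-only), with fixed positive probabilities $p_{\rm e},p_{\rm b},p_{\rm h}$.

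By rescaling the inputs, weights and learning rate, we assume $\sigma_p^2D=1$. Then $\|\mu\|$ and $\|\nu\|$ are the signal-to-noise ratios.

### 2.2 Neural Network Architecture

**Definition 2.** Each network sums a patch response over the three patches. The weak and strong responses are
$$\phi_{\rm wk}(z)=\langle w,z\rangle,\qquad \phi_{\rm st}(z)=\frac1m\sum_{s\in\{\pm1\}}\sum_{r\in[m]}s\,\langle w_{s,r},z\rangle_+ .$$

Thus $\phi_{\rm st}(\xi)$ is the student's output on an input whose signal patches have been set to zero.

### 2.3 Training Scenario

Both networks run gradient descent on the mean logistic loss with learning rate $\eta$.

The teacher starts at zero and takes $T_{\rm wk}$ steps on $n_{\rm wk}$ examples $(X_j,y_j)$, with types $c_j$ and noise patches $\xi_j$. The signs $\hat y_i$ of its outputs then label $n_{\rm st}$ independent inputs $\tilde X_i$, with noise patches $\tilde\xi_i$. The student starts from independent $\mathcal N(0,\sigma_0^2I)$ filters and takes $T_{\rm st}$ steps on this pseudo-labeled set.

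A *membership test for type $c$* receives a candidate $(X,y)$ conditioned to have type $c$. It must decide whether the candidate is the teacher's example $(X_1,y_1)$ or an independent one.

## 3 Provable Second-Hand Memorization

We let $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Define the normalized training times and a slack factor by
$$\tau_{\rm wk}=\frac{\eta T_{\rm wk}}{n_{\rm wk}},\qquad \tau_{\rm st}=\frac{\eta T_{\rm st}}{2mn_{\rm st}},\qquad \Lambda=\tau_{\rm wk}+\tau_{\rm st}+\log d .$$
We write $a\ll b$ for $a\le\Lambda^{-C}b$, where $C$ is a sufficiently large absolute constant. All theorems assume the following.

**Condition 3.1.**

- (C1) $1\ll n_{\rm wk},n_{\rm st}\ll d$ and $\tau_{\rm wk},\tau_{\rm st}\to\infty$.
- (C2) $\|\mu\|\le1$ and $n_{\rm wk}d\|\mu\|^4\gg1$.
- (C3) $\|\nu\|=o(\|\mu\|)$ and $d\|\nu\|^4\ll1$.
- (C4) $\sqrt{n_{\rm st}/d}\ll\sigma_0\ll1$ and $\sigma_0^2d/n_{\rm st}\ll m\le\mathrm{poly}(d)$.
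- (C5) $\eta\ll1$.
- (C6) The limits $\gamma_{\rm wk}=\lim n_{\rm wk}\|\mu\|^2$ and $\gamma_{\rm st}=\lim n_{\rm st}\|\mu\|^2$ exist in $[0,\infty]$.

(C1) places both networks in the late phase of training. For comparison, Oh et al. reach loss $\varepsilon$ at normalized time $\tilde O(1/\varepsilon)$. (C2) lets the teacher learn the easy signals. Under (C3), a single example is too weak to reveal a hard signal. (C4) keeps the initialization small while stabilizing most activation patterns; Cao et al. (2022) also bound $\sigma_0$ from below.

We call $\gamma=0$ *data-scarce* and $\gamma=\infty$ *data-abundant*. The latter includes the range $n_{\rm st}\|\nu\|^2\to\infty$, in which Oh et al. analyze the early phase.

### 3.1 What Each Network Memorizes

For $\gamma<\infty$, let $\omega\in[0,1)$ be the unique solution of
$$\omega=\gamma\Big(p_{\rm e}(1-2\omega)_++\tfrac12p_{\rm b}(1-\omega)_+\Big).$$
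For $\gamma=\infty$, let $\omega=1$. Put
$$\chi_c=(1-c\omega)_+,\qquad Q=p_{\rm h}+p_{\rm b}\chi_1^2+p_{\rm e}\chi_2^2 .$$
The labels wk and st indicate evaluation at $\gamma_{\rm wk}$ and $\gamma_{\rm st}$.

**Theorem 3.2 (Memorization Profile).** *In probability,*
$$\frac1{n_{\rm wk}}\sum_j\Big(\frac{y_j\phi_{\rm wk}(\xi_j)}{\log\tau_{\rm wk}}-\chi^{\rm wk}_{c_j}\Big)^2\to0 .$$
*The same holds for the student on its own sample, with the labels $\hat y_i$, time $\tau_{\rm st}$ and profile $\chi^{\rm st}$.*

With scarce data, all types are memorized equally and $Q=1$. With abundant data, only hard-only examples are memorized to leading order, and $Q=p_{\rm h}$.

### 3.2 What the Student Inherits

Let $\Phi$ be the standard normal distribution function, and let $\varsigma=\frac12\log\tau_{\rm st}\sqrt{n_{\rm st}Q_{\rm st}/D}$.

**Theorem 3.3 (Second-Hand Memorization).** *Suppose $n_{\rm st}/n_{\rm wk}\to\alpha\in(0,\infty)$. Conditionally on $c_1=c$,*
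$$\frac{y_1\phi_{\rm st}(\xi_1)}{\varsigma}\Rightarrow\mathcal N(\theta_c,1),\qquad \theta_c=\chi_c^{\rm wk}\,p_{\rm h}\sqrt{\frac{2\alpha}{\pi Q_{\rm wk}Q_{\rm st}}}.$$
*For an independent example of any type, the limit is $\mathcal N(0,1)$.*

Given only the noise patch of a teacher's example, the student therefore returns its label with probability tending to $\Phi(\theta_c)$. The patch was generated independently of that label, and the student has seen neither. Thresholding the same output gives a membership test with false positive rate $\beta$ and power $\Phi(\Phi^{-1}(\beta)+\theta_c)$ in the limit.

**Theorem 3.4 (Total Recall).** *Suppose $\gamma_{\rm wk}=0$ and $n_{\rm wk}^2\ll d$. Fix $\epsilon>0$ and set*
$$n^*=\frac{\pi Q_{\rm st}}{p_{\rm h}^2}\,n_{\rm wk}\log n_{\rm wk}.$$

1. *If $n_{\rm st}\ge(1+\epsilon)n^*$, then w.h.p. $\operatorname{sign}\phi_{\rm st}(\xi_j)=y_j$ for every $j\in[n_{\rm wk}]$.*
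2. *If $n_{\rm st}\le(1-\epsilon)n^*$, then w.h.p. this fails for some $j$.*

### 3.3 The Limit for Every Student

**Theorem 3.5 (Optimal Leakage).** *Suppose $n_{\rm st}/n_{\rm wk}\to\alpha\in(0,\infty)$. Consider membership tests for type $c$ that see the candidate and the entire pseudo-labeled set. If the false positive rate is at most $\beta+o(1)$, with $\beta\in(0,1)$, then the power is at most $\Phi(\Phi^{-1}(\beta)+\theta_c^*)+o(1)$, where*
$$\theta_c^*=\chi_c^{\rm wk}\sqrt{\frac{2\alpha p_{\rm h}}{\pi Q_{\rm wk}}}.$$
*Some test attains this bound. If $\gamma_{\rm st}=\infty$, the one-query test of Theorem 3.3 attains it.*

The bound covers white-box access to any model trained on the pseudo-labels. In general $\theta_c=\theta_c^*\sqrt{p_{\rm h}/Q_{\rm st}}$, and the two extreme regimes are as follows.

| Regime | Teacher's example | $\theta_c^2$ (student) | $(\theta_c^*)^2$ (optimal) |
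|---|---|---|---|
| Scarce | any type | $2p_{\rm h}^2\alpha/\pi$ | $2p_{\rm h}\alpha/\pi$ |
| Abundant | hard-only | $2\alpha/\pi$ | $2\alpha/\pi$ |
| Abundant | other types | $0$ | $0$ |

The teacher's test error is at least $p_{\rm h}/2$ (Oh et al., 2025, Proposition 2.1). The student can remove this error and still leak optimally.

**Theorem 3.6 (Leakage without Error).** *Suppose also that $n_{\rm st}\|\mu\|^2\le\Lambda$ and $\sigma_0\ll n_{\rm st}\|\nu\|^2\ll1$.*

1. *W.h.p. the student's test error is at most $4me^{-\Lambda^2/2}$, which decays faster than any power of $d$.*
2. *Let the student assign hard labels to $\mathrm{poly}(d)$ fresh inputs. A membership test that sees only the candidate and this new set has power at most its false positive rate plus $o(1)$.*

For example, take $n_{\rm wk}=n_{\rm st}=d^{1/2}$, $\|\mu\|^2=d^{-1/2}\log d$, $\|\nu\|^2=d^{-0.6}$, $\sigma_0=d^{-0.2}$, $m=d^{0.2}$ and $\eta=1/d$. Let both normalized times be a sufficiently small power of $d$. The student's test error then vanishes and its leakage is optimal. It labels a hard-only training example of the teacher from noise alone with probability tending to $\Phi(\sqrt{2/\pi})\approx0.79$.

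## 4 Key Theoretical Insights

This section gives intuition. The proofs are in the appendix.

**The teacher's guesses measure its memory.** Let $u$ be the direction of $\Pi_Sw$. It is close to a normalized sum of the vectors $\chi^{\rm wk}_{c_j}y_j\xi_j$, and on hard-only inputs the pseudo-label is essentially $\operatorname{sign}\langle u,\tilde\xi_i\rangle$.

By memorizing its own sample, the student forms $\sum_i\chi^{\rm st}_{c_i}\hat y_i\tilde\xi_i$. This vector has correlation only about $\sqrt{n_{\rm st}/d}$ with $u$. However, a patch memorized by the teacher lies about $\sqrt{d/n_{\rm wk}}$ standard deviations along $u$. The dimension cancels in the product.

The sum is a weighted Hebb rule. The constants $2/\pi$ and $\pi$ are those of Hebbian learning for perceptrons (Vallet, 1989; Fang and Venkatesh, 1996). Here the hidden binary weights are the teacher's training labels.

**Feature learning makes the leak optimal.** Only hard-only inputs carry information about $u$. With scarce data, the student dilutes this information by memorizing everything. With abundant data, the easy signals account for the uninformative examples, and memorization concentrates on the informative ones.

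**Unbalanced loss derivatives.** We use the signal-noise decomposition of Cao et al. (2022) and an activation-stability argument in the spirit of Kou et al. (2023). Those tools are usually combined with a bound on the ratio of loss derivatives across examples. Lemma B.1 replaces that bound with an energy inequality valid for every $\gamma$.

**Practical Insights.** In this model, high test accuracy does not show that a student has shed its teacher's data. The leak travels through the inputs on which the teacher is least competent, which suggests examining such inputs first in privacy audits.

## 5 Conclusion

We determined how a weak teacher's memorized examples reach a strong student through hard labels. The effect is governed by the ratio of the sample sizes and by two explicit memorization profiles. With abundant data, gradient descent turns the student into an optimal membership test for its teacher's sample.

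**Limitation and Future Work.** Our proofs need a lower bound on $\sigma_0$, the weak hard signals of (C3), and normalized training times at most a small power of $d$. They do not determine the late-phase test error when $n_{\rm st}\|\nu\|^2\to\infty$. Theorem 3.5 has the form of a Gaussian trade-off curve (Dong et al., 2022). It is not a differential privacy guarantee, because the observer does not know the teacher's other examples. We report no experiments.

## A Proof Preliminaries

**Notation.** Write $k=n_{\rm wk}$, $n=n_{\rm st}$, $g(z)=1/(1+e^z)$ and $\Delta a(t)=a(t+1)-a(t)$. Random $o(\cdot)$ terms are meant in probability.

For the network under discussion, $N$ is its sample size, $T$ its number of steps, and $\phi_t$ its response at step $t$. We drop tildes from its types and true labels, and write $\hat y_i$ for its training labels. Put $h=\eta/k$ for the teacher and $h=\eta/(2mn)$ for the student. Then $\tau=hT$ and $hN\le\eta$. Let $L=\log\tau$.

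A quantity is *negligible* if it is $O(\Lambda^{-10})$. Each quantity we call negligible is bounded by fixed powers of $\Lambda$ times fixed positive powers of ratios assumed to be $\ll1$. One choice of $C$ therefore suffices.

### A.1 Properties of Data Sampling and Model Initialization

Standard Gaussian, binomial and singular-value bounds (Vershynin, 2018) give the following w.h.p.

- **(E1)** The Gram matrix $G$ of either sample's noise patches satisfies $\|G-I\|\le5\sqrt{N/D}$. Every entry of $G-I$ is at most $\Lambda/\sqrt D$ in absolute value.
- **(E2)** The count of each configuration of label and signal patches is within $\Lambda\sqrt N$ of its mean.
- **(E3)** Let $z$ be a signal patch or a student noise patch. Then $|\langle w^{(0)}_{s,r},z\rangle|\le\Lambda\sigma_0\|z\|$ for all $s,r$. For each $s$, the fraction of $r$ with $\langle w^{(0)}_{s,r},z\rangle>0$ is within $\Lambda/\sqrt m$ of $1/2$. Also $\|\Pi_Sw^{(0)}_{s,r}\|\le2\sigma_0\sqrt D$.

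### A.2 Technical Lemmas

The map $z\mapsto z+hg(z+b)$ is increasing and 1-Lipschitz in $z$, and decreasing in $b$. Define $\ell_0=0$ and $\ell_{t+1}=\ell_t+hg(\ell_t)$. Each step increases $\ell_t+e^{\ell_t}$ by an amount in $[h,2h]$, so $\ell_T=L+O(1)$.

**Lemma A.1 (Jiang and Ma, 2019).** *If $pq=o(D)$, then $\sqrt D$ times a $p\times q$ block of a Haar orthogonal $D\times D$ matrix is within total variation $o(1)$ of a standard Gaussian matrix.*

The next lemma collects standard consequences of the Bakry–Émery criterion (Bakry et al., 2014).

**Lemma A.2.** *Let $P$ be a standard Gaussian measure conditioned on a convex set with nonempty interior, and let $U\sim P$. Then $\mathbb E e^{\langle\lambda,U-\mathbb EU\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. If $P'$ has a smooth positive density with respect to $P$, then*
$$W_2(P',P)^2\le\mathbb E_{P'}\|\nabla\log(dP'/dP)\|^2 .$$

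## B Proof of Theorem 3.2

We prove a deterministic lemma and then verify its hypotheses for each network.

### B.1 An Energy Inequality

Let $f_i(t)$ be the margin of example $i$ with respect to $\hat y_i$, and put
$$\rho_i(t)=h\sum_{t'<t}g(f_i(t'))\in[0,\tau].$$
Let $H_i(t)$ be the sum of $\phi_t$ over the hard patches of example $i$. Let $a(t)$ be the maximum of $|\phi_t|$ over the four hard patches $\pm\nu_{\pm1}$.

**Lemma B.1.** *Assume (E2). Suppose that, for some $\lambda_y=(1+o(1))\|\mu\|^2$,*
$$f_i=\rho_i+c_iM_{y_i}+\hat y_iH_i+e_i,\qquad M_y=\lambda_y\sum_{i:y_i=y}c_i\rho_i,\tag{1}$$
*and that the following hold.*

- *(a) $\max_{t\le T}\|e(t)\|/\sqrt N$ is negligible.*
- *(b) $\sum_{t<t_1}\sum_i\hat y_iH_i(t)\Delta\rho_i(t)\ge a(t_1)^2/(8\|\nu\|^2)-N$ for every $t_1\le T$.*
- *(c) Outside a set $\mathcal U$ of size $o(N)$, the hard-only examples form pairs with $\hat y_iH_i+\hat y_jH_j=0$ at all times.*

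*Then $\sum_i(\rho_i(T)-\chi_{c_i}L)^2=o(NL^2)$.*

*Proof.* Let $\omega_y\in[0,1]$ solve $\omega_y=\lambda_y\sum_{y_i=y}c_i(1-c_i\omega_y)_+$. By (E2), $\omega_y\to\omega$ and
$$\bar\chi:=\max_y(1-\omega_y)=O\big(1/(N\|\mu\|^2)\big).\tag{2}$$
Set $x_i=(1-c_i\omega_{y_i})_+$ for $i\notin\mathcal U$, and $x_i=0$ for $i\in\mathcal U$. Define
$$\delta_i=\rho_i-x_i\ell_t,\qquad Y_y=\sum_{y_i=y}c_i\delta_i,\qquad \zeta_i=x_i+c_i\omega_{y_i}-1.$$
Since $M_y-\omega_y\ell_t=\lambda_yY_y$, equation (1) becomes
$$f_i-\ell_t=\delta_i+c_i\lambda_{y_i}Y_{y_i}+\hat y_iH_i+e_i+\zeta_i\ell_t.\tag{3}$$

For $\ell\ge0$, $x\in[0,1]$ and every real $z$,
$$(z-\ell)\big(g(z)-xg(\ell)\big)\le g(\ell).$$
Indeed, the left side is nonpositive if $z\le\ell$. Otherwise it is at most $(z-\ell)e^{-z}\le e^{-\ell-1}\le g(\ell)$. Hence $(f_i-\ell_t)\Delta\delta_i\le\Delta\ell_t$, and the sum of the left sides over $i$ and $t<t_1$ is at most $N\ell_T$.

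We bound from below the contribution of each term of (3) to this sum, using $|\Delta\delta_i|\le h$.

1. The first term gives at least $\frac12\sum_i\delta_i(t_1)^2-\frac12Nh\tau$.
2. The second gives $\sum_y\lambda_y\sum_tY_y\Delta Y_y\ge-\frac12\sum_y\lambda_yT(2hN)^2=-o(N)$.
3. For the third, write $\Delta\delta_i=\Delta\rho_i-x_i\Delta\ell_t$. By (c), only both-signal examples contribute to $\sum_ix_i\hat y_iH_i$. With $a_*=\max_{t\le T}a(t)$, hypothesis (b) gives at least $a(t_1)^2/(8\|\nu\|^2)-N-N\bar\chi\ell_Ta_*$.
4. The fourth gives at least $-o(N)$, by (a).
5. For $i\notin\mathcal U$ we have $\zeta_i\ge0$ and $\zeta_ix_i=0$, so the fifth contribution is nonnegative. For $i\in\mathcal U$ it is at least $-\ell_T\delta_i(t_1)\ge-\frac14\delta_i(t_1)^2-\ell_T^2$.

Now use $N\bar\chi\ell_Ta_*\le a_*^2/(16\|\nu\|^2)+4N^2\bar\chi^2\ell_T^2\|\nu\|^2$. For every $t_1\le T$ we obtain
$$\frac14\sum_i\delta_i(t_1)^2+\frac{a(t_1)^2}{8\|\nu\|^2}\le B+\frac{a_*^2}{16\|\nu\|^2},$$
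where $B=N\ell_T+2N+|\mathcal U|\ell_T^2+4N^2\bar\chi^2\ell_T^2\|\nu\|^2$.

By (2), $\bar\chi\le1$ and (C3), we have $N\bar\chi^2\|\nu\|^2\to0$. Thus $B=o(NL^2)$. Choosing $t_1$ with $a(t_1)=a_*$ gives $a_*^2/(16\|\nu\|^2)\le B$. Choosing $t_1=T$ then gives $\sum_i\delta_i(T)^2\le8B$. Finally, $\sum_i(x_i\ell_T-\chi_{c_i}L)^2=o(NL^2)$. ∎

### B.2 Weak Model Training

Let $u=\Pi_Sw/\|\Pi_Sw\|$ and $b(v)=\sqrt D\langle w,v\rangle/\|\Pi_Sw\|$ for the trained teacher. A fresh input with signal patches $v,v'$ and noise $\xi$ receives the label
$$\hat y=\operatorname{sign}\big(b(v)+b(v')+\sqrt D\langle u,\xi\rangle\big),\qquad \sqrt D\langle u,\xi\rangle\sim\mathcal N(0,1).\tag{4}$$

**Lemma B.2.** *Theorem 3.2 holds for the teacher, and*
$$\frac1k\sum_j\Big(\sqrt k\,y_j\langle u,\xi_j\rangle-\chi^{\rm wk}_{c_j}/\sqrt{Q_{\rm wk}}\Big)^2\to0.\tag{5}$$
*W.h.p., $b(\nu_{\pm1})$ is negligible and $y\,b(\mu_y)\ge\Lambda$ for both $y$.*

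*Proof.* The weight vector is the sum over $j$ of $y_j\rho_j$ times the patch sum of $X_j$. So (1) holds with $\lambda_y=\|\mu\|^2$ and $e_j=y_j\sum_i(G-I)_{ji}y_i\rho_i$. Hypothesis (a) follows from (E1).

Let $\Pi_\nu$ project onto the span of the hard signals. Then
$$\Delta\|\Pi_\nu w\|^2=2\sum_jy_jH_j\Delta\rho_j+\|\Pi_\nu\Delta w\|^2.$$
Since $\|\Pi_\nu\Delta w\|\le2hk\|\nu\|$ and $a\le\|\nu\|\|\Pi_\nu w\|$, summing gives (b). For (c), use (E2) to pair examples with equal labels and opposite signal patches.

Lemma B.1 and the identity $y_j\phi_{\rm wk}(\xi_j)=\rho_j+e_j$ give the profile. By (E1), they also give $\|\Pi_Sw\|=(1+o(1))L\sqrt{kQ_{\rm wk}}$, and (5) follows.

*Hard signals.* Let $w'_t$ be gradient descent on the same sample with all hard patches set to zero. It is orthogonal to $\nu_{\pm1}$, so its margins $f'_j(t)$ are the same on both samples. One step for $w'_t$ therefore differs from a step on the original loss by
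$$E_t=h\sum_jy_jg(f'_j(t))V_j,$$
where $V_j$ is the sum of the hard patches of $X_j$.

Condition on the labels, types and noise, which determine $w'$. The $V_j$ are then independent and centered, so $\mathbb E\|E_t\|\le2h\sqrt k\|\nu\|$. Under (E1), the original loss is convex and $O(1)$-smooth, so its gradient step is 1-Lipschitz. By Markov's inequality, w.h.p.
$$\|w_T-w'_T\|\le\sum_t\|E_t\|\le\Lambda^2\sqrt k\|\nu\|.$$
Since $\|\Pi_Sw\|\ge\sqrt k$, we get $|b(\nu_{\pm1})|\le\Lambda^2\sqrt D\|\nu\|^2$, which is negligible.

*Easy signals.* The quantity $M_y=y\langle w,\mu_y\rangle$ is nondecreasing. Suppose $M_y(T)\le1$. At each $t\le1/h$, at least $p_{\rm e}k/4$ easy-only examples of class $y$ have $|e_j(t)|\le1$, and hence margin at most $4$. This forces $M_y(T)=\Omega(k\|\mu\|^2)$.

In all cases, therefore, $M_y(T)=\Omega(\min\{1,k\|\mu\|^2\})$. Since $\|\Pi_Sw\|\le\Lambda\sqrt k$, (C1) and (C2) give $y\,b(\mu_y)\ge\Lambda$. ∎

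By (4) and Hoeffding's inequality, the following also holds w.h.p.

- **(E4)** Every student input with an easy signal is labeled correctly. For each hard-only signal configuration, the counts of the two pseudo-labels differ by a negligible multiple of $n$.

### B.3 Weak-to-Strong Training

The student's update is
$$\Delta w_{s,r}=2s\sum_i\hat y_i\Delta\rho_i\sum_{z\text{ patch of }\tilde X_i}\mathbb 1[\langle w_{s,r},z\rangle>0]\,z.\tag{6}$$

*Noise patches.* Write $\Pi_S(w_{s,r}-w^{(0)}_{s,r})=\sum_i\rho_{s,r,i}\tilde\xi_i$ and $p_{s,r,i}=\langle w^{(0)}_{s,r},\tilde\xi_i\rangle$. Then
$$\langle w_{s,r},\tilde\xi_i\rangle=p_{s,r,i}+\rho_{s,r,i}+\big((G-I)\rho_{s,r}\big)_i.$$
At all times, the last term is bounded in absolute value by
$$q_{s,r,i}=\sum_{t<T}\big|\big((G-I)\Delta\rho_{s,r}(t)\big)_i\big|.$$
With $\epsilon_0=5\sqrt{n/D}$, the triangle inequality and (E1) give $\|q_{s,r}\|\le2\epsilon_0\tau\sqrt n$.

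Call $(s,r,i)$ *unstable* if $|p_{s,r,i}|\le q_{s,r,i}$. For such a triple, either $|p_{s,r,i}|\le\sqrt{\sigma_0\epsilon_0}$ or $q_{s,r,i}\ge\sqrt{\sigma_0\epsilon_0}$. The first kind has expected fraction $O(\sqrt{\epsilon_0/\sigma_0})$, and the second has fraction at most $4\tau^2\epsilon_0/\sigma_0$. By (C4) and Markov's inequality, the unstable fraction is $O(\Lambda^{-22})$ w.h.p.

Let $J_{s,r,i}=\mathbb 1[s=\hat y_i,\ p_{s,r,i}>0]$. There are two cases.

- If $s=\hat y_i$, then $0\le\rho_{s,r,i}\le2\tau$. For a stable triple, induction shows that the activation never changes, so $\rho_{s,r,i}=2\rho_iJ_{s,r,i}$.
- If $s=-\hat y_i$, then $\rho_{s,r,i}$ is nonincreasing and changes only while the filter is active. Thus $|\rho_{s,r,i}|\le|p_{s,r,i}|+q_{s,r,i}+2h$.

At all times, therefore,
$$|\rho_{s,r,i}-2\rho_iJ_{s,r,i}|\le|p_{s,r,i}|+q_{s,r,i}+2h+2\tau\,\mathbb 1[\text{unstable}].\tag{7}$$
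The right side has negligible root mean square over $(s,r,i)$. Twice the right side bounds $|\langle w_{s,r},\tilde\xi_i\rangle_+-2\rho_iJ_{s,r,i}|$. Averaging over filters and using (E3), we find that $\hat y_i\phi_t(\tilde\xi_i)-\rho_i(t)$ has negligible root mean square over $i$, uniformly in $t$.

*Easy patches.* By (E4), a filter $(y,r)$ initially active on $\mu_y$ stays active, and its response grows by $2\|\mu\|^2\sum_{y_i=y}c_i\rho_i$. No other filter's activation on $\mu_y$ increases. Hence $y\phi_t(\mu_y)=M_y+O(\Lambda\sigma_0)$, where $\lambda_y$ is $2\|\mu\|^2$ times the initially active fraction. This proves (1) and (a).

*Hard patches.* Put $\mathcal E=\frac1{2m}\sum_{s,r}\|\Pi_\nu w_{s,r}\|^2$. By (6),
$$\Delta\mathcal E\le2\sum_i\hat y_iH_i\Delta\rho_i+(4hn\|\nu\|)^2.$$
Also $\mathcal E(0)\le1$ and $a\le2\|\nu\|\sqrt{\mathcal E}$, so summing gives (b). For (c), use (E4) to pair examples with equal signal patches and opposite pseudo-labels.

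Lemma B.1 now applies, which completes the proof of Theorem 3.2. ∎

## C Proofs of Theorems 3.3 and 3.4

Here $L$, $\chi$ and $Q$ refer to the student. Let $\Pi$ project onto the span of the $\tilde\xi_i$, and set
$$\bar w=\frac1m\sum_{s,r}s\,\Pi w_{s,r},\qquad A=\frac{p_{\rm h}Ln}{\sqrt{2\pi D}},\qquad \kappa=\frac A\varsigma=p_{\rm h}\sqrt{\frac{2n}{\pi Q}}.$$
By (E1) and (E3), $\|\Pi w_{s,r}\|\le4\Lambda\sqrt n$ for every filter.

### C.1 Alignment with the Teacher

**Lemma C.1.** *We have $\|\bar w\|=(1+o(1))L\sqrt{nQ}$ and $\frac1m\sum_{s,r}|\langle\Pi w_{s,r},u\rangle-sA|=o(A)$.*

*Proof.* Let $w^*_{s,r}=2L\sum_i\chi_{c_i}J_{s,r,i}\tilde\xi_i$. By (7), Lemma B.1, (E1) and (E3),
$$\frac1m\sum_{s,r}\|\Pi w_{s,r}-w^*_{s,r}\|^2=o(nL^2).\tag{8}$$
By (E3), it follows that $\bar w$ is within $o(L\sqrt n)$ of $L\sum_i\chi_{c_i}\hat y_i\tilde\xi_i$. The first claim follows from (E1) and (E2).

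Put $z_i=\sqrt D\langle u,\tilde\xi_i\rangle$. W.h.p. $\|\Pi u\|^2\le2\sum_iz_i^2/D\le4n/D$. By (8), replacing $\Pi w_{s,r}$ with $w^*_{s,r}$ in the second claim therefore costs $o(A)$. Now
$$\langle w^*_{s,r},u\rangle=\frac{2L}{\sqrt D}\sum_i\chi_{c_i}J_{s,r,i}z_i.$$
Given the teacher and the initialization, the summands are i.i.d. with second moment at most $1$. W.h.p. the Gaussians $z_i$ and $p_{s,r,i}$ have correlation $o(1)$, uniformly in $s,r$.

By (4) and Lemma B.2, a summand has conditional mean $s/(2\sqrt{2\pi})+o(1)$ given $c_i=0$, and $o(1)$ given $c_i\ge1$. Thus $\langle w^*_{s,r},u\rangle$ has mean $sA+o(A)$ and standard deviation $O(A/\sqrt n)$. Markov's inequality, applied to the average absolute deviation, finishes the proof. ∎

### C.2 The Student's Response to Unseen Patches

**Lemma C.2.** *Let $v_1,\dots,v_K\in S$, with $K\le d$ and $\max_j|\|v_j\|-1|=o(1)$. Suppose these vectors and the teacher's sample are jointly independent of the student's inputs and initialization. Then there is a vector $Z$ that, given the teacher's sample and the $v_j$, is standard Gaussian on $S\cap u^\perp$, and*
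$$\max_j\frac{\big|\phi_{\rm st}(v_j)/\varsigma-\kappa\langle u,v_j\rangle-\langle Z,v_j\rangle\big|}{1+\kappa|\langle u,v_j\rangle|+|\langle Z,v_j\rangle|}\to0 .$$

*Proof.* Write $v=v_j$. Each tail bound below fails with probability $O(e^{-\Omega(\Lambda^2)})$, so it holds simultaneously for all $j,s,r$.

*Step 1: averaging over the untrained directions.* Let $\Pi'=\Pi_S-\Pi$. Training neither changes nor depends on $\Pi'w^{(0)}_{s,r}$. Conditionally on everything else, the variables $P_{s,r}=\langle\Pi'w^{(0)}_{s,r},v\rangle$ are i.i.d. centered Gaussians. Since $|\langle\tilde\xi_i,v\rangle|\le\Lambda/\sqrt D$ for all $i$, we have $\|\Pi v\|=o(1)$. Their standard deviation is therefore $(1+o(1))\sigma_0$.

With $R_{s,r}=\langle\Pi w_{s,r},v\rangle$, we have $\phi_{\rm st}(v)=\frac1m\sum_{s,r}s(P_{s,r}+R_{s,r})_+$. By Gaussian concentration, this is within $\Lambda\sigma_0/\sqrt m=o(\varsigma)$ of its conditional mean. Hence
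$$\phi_{\rm st}(v)=\tfrac12\langle\bar w,v\rangle+\frac1m\sum_{s,r}s\,\psi(R_{s,r})+o(\varsigma),\qquad \psi(R)=\tfrac12\mathbb E|P_{s,r}+R|.\tag{9}$$
The function $\psi$ is even, and $|\psi'(R)|\le\min\{1/2,|R|/\sigma_0\}$.

*Step 2: rotational symmetry.* Condition on the teacher's sample and the $v_j$. Apply any orthogonal map of $S\cap u^\perp$ to the student's inputs and initial filters. This preserves their law and every pseudo-label, and it applies the same map to each $\Pi w_{s,r}$.

The components of $\Pi w_{s,r}$ and $\bar w$ orthogonal to $u$ therefore have uniformly random directions. Write the direction for $\bar w$ as $Z/\|Z\|$. By Lemma C.1, $\langle\bar w,u\rangle=(2+o(1))A=o(\|\bar w\|)$, and so
$$\tfrac12\langle\bar w,v\rangle=(1+o(1))A\langle u,v\rangle+(1+o(1))\varsigma\langle Z,v\rangle.\tag{10}$$

*Step 3: the nonlinear term.* Write
$$R_{s,r}=(sA+\delta_{s,r})\langle u,v\rangle+W_{s,r},$$
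where $W_{s,r}$ comes from the component orthogonal to $u$. Lemma C.1 gives $\frac1m\sum|\delta_{s,r}|=o(A)$. Concentration on the sphere gives $|W_{s,r}|\le W:=4\Lambda^2\sqrt{n/D}$.

Since $\psi$ is even, $\sum_ss\,\psi(sA\langle u,v\rangle)=0$. The sum in (9) is therefore at most
$$o(A)|\langle u,v\rangle|+\frac{2W}{\sigma_0}\big(A|\langle u,v\rangle|+W\big)=o\big(A|\langle u,v\rangle|+\varsigma\big)$$
in absolute value, by (C4). Combining this with (9) and (10) proves the lemma. ∎

### C.3 Proof of Theorem 3.3

By (5) and exchangeability, $\sqrt k\,y_1\langle u,\xi_1\rangle\to\chi_c^{\rm wk}/\sqrt{Q_{\rm wk}}$ in probability, given $c_1=c$. Thus $\kappa y_1\langle u,\xi_1\rangle\to\theta_c$. Also $y_1\langle Z,\xi_1\rangle$ is conditionally a centered Gaussian with variance $\|\xi_1\|^2-\langle u,\xi_1\rangle^2\to1$. Lemma C.2 gives the first limit.

For an independent patch $\xi$, the term $\kappa\langle u,\xi\rangle$ has variance $O(n/d)\to0$. The same lemma gives the second limit. ∎

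### C.4 Proof of Theorem 3.4

We first make (5) uniform in $j$. In this paragraph all training quantities refer to the teacher. By (E1), $|e_j|\le k\Lambda^2/\sqrt D$, which is negligible. By Lemma B.1, the signal part of every margin is at most
$$4\|\mu\|^2\sum_i\rho_i(T)=O(k\|\mu\|^2\log\tau_{\rm wk})=o(\log\tau_{\rm wk})$$
in absolute value. So $|f_j(t)-\rho_j(t)|\le\delta$ for all $j,t$, with $\delta=o(\log\tau_{\rm wk})$. The monotonicity in Section A.2 gives $|\rho_j(t)-\ell_t|\le\delta$ by induction. Hence $\sqrt k\,y_j\langle u,\xi_j\rangle=1+o(1)$ uniformly in $j$.

Put $\theta=\kappa/\sqrt k$ and $Z_j=y_j\langle Z,\xi_j\rangle$. Lemma C.2 gives, uniformly in $j$,
$$y_j\phi_{\rm st}(\xi_j)/\varsigma=\theta+Z_j+o(1+\theta+|Z_j|).$$
The $Z_j$ are conditionally Gaussian, with variances $1+o(1)$ and covariances $o(1)$ uniformly. A union bound gives $\max_j|Z_j|\le(1+o(1))\sqrt{2\log k}$. The Sudakov–Fernique inequality and Gaussian concentration give $\max_j(-Z_j)\ge(1-o(1))\sqrt{2\log k}$. Since $\theta^2=2(n/n^*)\log k$, both claims follow. ∎

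## D Proof of Theorem 3.5

We reduce the problem to testing a Gaussian shift, through changes of total variation $o(1)$.

**Step 1: side information.** Write the candidate's noise as $\|\xi\|e$, with $\|e\|=1$. Let $\mathcal B$ contain the rest of the candidate: its label, signal patches, patch order and $\|\xi\|$.

Let $\mathbf b$ be the pair $(b(\nu_1),b(\nu_{-1}))$, clipped to $[-1,1]$ and rounded to multiples of $d^{-2}$. Replace the pseudo-labels by the true labels when $c_i\ge1$, and by (4) evaluated with $\mathbf b$ when $c_i=0$. By Lemma B.2, w.h.p. no label changes. We also reveal $\mathbf b$ to the test.

The variables $\mathcal B_1,\dots,\mathcal B_k$ of the teacher's examples are independent. By symmetry, their mutual information with $\mathbf b$ satisfies
$$k\,I(\mathcal B_1;\mathbf b)\le I(\mathcal B_1,\dots,\mathcal B_k;\mathbf b)=O(\log d).$$
By Pinsker's inequality, the laws of $(\mathcal B,\mathbf b)$ under the two hypotheses differ by $o(1)$. This remains true after conditioning on the type.

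Put $\varrho=\langle u,e\rangle$. Orthogonal maps of $S$ preserve the joint law of the teacher's sample and the candidate, and they fix $(\mathcal B,\mathbf b,\varrho)$. Given these variables, $(u,e)$ is therefore a uniformly random pair of unit vectors with inner product $\varrho$. As in Section C.3, $\sqrt n\,y\varrho$ tends to $0$ for a nonmember and to $\varrho_*=\chi^{\rm wk}_c\sqrt{\alpha/Q_{\rm wk}}$ for a member.

**Step 2: Gaussian coordinates.** Condition also on the student's inputs, and let $\Xi$ have columns $\tilde\xi_i$. Define
$$U=\sqrt D\,G^{-1/2}\Xi^\top u,\qquad V=\sqrt D\,G^{-1/2}\Xi^\top e.$$
The labels depend on $u$ only through $z=G^{1/2}U$. Under both hypotheses, given $V$ and the other observations, $\Pi'e$ is uniform on a sphere whose radius is determined by $V$. So we may let the test observe $V$ in place of $e$.

Write $e=\varrho u+\sqrt{1-\varrho^2}\,u'$, where $(u,u')$ is a uniform orthonormal pair. Since $2n=o(D)$, Lemma A.1 allows us to take
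$$V=\varrho U+\sqrt{1-\varrho^2}\,U',\qquad U,U'\text{ independent }\mathcal N(0,I_n).$$

**Step 3: only the posterior mean matters.** Given the labels, $U$ is a standard Gaussian conditioned on an intersection of halfspaces. Its conditional mean $\bar U$ depends only on $\mathbf b$, the inputs and the labels.

Let $\tilde U$ be a conditionally independent copy of $U$, and put $\vartheta=\varrho^2/(1-\varrho^2)$. One plus the chi-squared divergence of the conditional law of $V$ from $\mathcal N(\varrho\bar U,(1-\varrho^2)I)$ equals
$$\mathbb E e^{\vartheta\langle U-\bar U,\tilde U-\bar U\rangle}\le\mathbb E e^{\vartheta^2\|U-\bar U\|^2/2}=\mathbb E e^{\vartheta\langle U-\bar U,U'\rangle}\le\mathbb E e^{\vartheta^2\|U'\|^2/2}=(1-\vartheta^2)^{-n/2}.$$
Both inequalities use Lemma A.2. Since $n\varrho^4\to0$, the right side tends to $1$. Changing the covariance to $I$ costs $O(\sqrt n\varrho^2)=o(1)$ in total variation. We may thus take $V\sim\mathcal N(\varrho\bar U,I)$.

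**Step 4: the size of the shift.** Given the labels, $z$ has the law $P_G$ of $\mathcal N(0,G)$ conditioned on a product of lines and half-lines. Let $P_I$ be $\mathcal N(0,I)$ conditioned on the same set. Lemma A.2 gives
$$\|\mathbb E_{P_G}z-\mathbb E_{P_I}z\|^2\le\mathbb E_{P_G}\|(G^{-1}-I)z\|^2.$$
Averaged over the labels, the right side equals $\operatorname{tr}((G^{-1}-I)^2G)$, which is $o(n)$ by (E1).

The measure $P_I$ is a product. Its coordinate means are $0$ when $c_i\ge1$, and $\hat y_i\sqrt{2/\pi}+o(1)$ when $c_i=0$, because $\mathbf b=o(1)$. Hence $\|\bar U\|^2/n\to2p_{\rm h}/\pi$.

**Step 5: conclusion.** Up to total variation $o(1)$, the observations other than $V$ have the same law under both hypotheses. Given them, $V$ is $\mathcal N(0,I)$ for a nonmember and $\mathcal N(y\varrho_*\bar U/\sqrt n,I)$ for a member. The norm of this shift tends to $\varrho_*\sqrt{2p_{\rm h}/\pi}=\theta_c^*$.

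Apply the Neyman–Pearson lemma conditionally. Averaging, and using the concavity of $\beta\mapsto\Phi(\Phi^{-1}(\beta)+\theta_c^*)$, gives the upper bound.

To attain it, use the score
$$y\sqrt{D/(np_{\rm h})}\sum_i\mathbb 1[c_i=0]\,\hat y_i\langle\tilde\xi_i,\xi\rangle.$$
Given the teacher and the candidate, this is a normalized i.i.d. sum with bounded third moments. Its mean is $(1+o(1))\sqrt{2np_{\rm h}/\pi}\,y\langle u,\xi\rangle$, and its variance is $1+o(1)$. It therefore converges to $\mathcal N(\theta_c^*,1)$ for a member and to $\mathcal N(0,1)$ for a nonmember.

Finally, $\gamma_{\rm st}=\infty$ gives $Q_{\rm st}=p_{\rm h}$, and hence $\theta_c=\theta_c^*$. ∎

## E Proof of Theorem 3.6

**Loss derivatives.** By (6), each step changes a filter's inner product with a hard signal by at most $4hn\|\nu\|^2$. So $a(t)$ is negligible. Equation (1) becomes $f_i=\rho_i+c_iM_{y_i}+e'_i$, where $\epsilon'=\max_t\frac1n\sum_i|e'_i(t)|$ is negligible.

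Since $g$ is 1-Lipschitz and $\lambda_yn\le2\Lambda$,
$$0\le\Delta M_y\le4\Lambda h\,(e^{-M_y}+\epsilon').$$
Once $M_y$ exceeds $2\log\Lambda$, its total remaining increase is $O(1)$. Hence $M_y\le2\log\Lambda+O(1)$ throughout training.

Define $\bar\rho_i(0)=0$ and $\Delta\bar\rho_i=hg(\bar\rho_i+c_iM_{y_i})$. By Section A.2, $\bar\rho_i\le\ell_t$, with equality when $c_i=0$, and $|\rho_i-\bar\rho_i|\le h\sum_t|e_i'(t)|$. At every step, therefore,
$$\frac1n\sum_i\big|g(f_i)-g(\bar\rho_i+c_iM_{y_i})\big|\le(1+\tau)\epsilon'=O(\Lambda^{-9}).\tag{11}$$
The comparison value $g(\bar\rho_i+c_iM_{y_i})$ is $\Omega(\Lambda^{-3})$ when $c_i=1$. It equals $g(\ell_t)$ when $c_i=0$.

**Signal learning.** For $v\in\{\nu_y,-\nu_y\}$, let $n_i(v)$ count the patches of $\tilde X_i$ equal to $v$, and put
$$\Gamma_v=\sum_iy\hat y_i\,n_i(v)\,g(f_i).$$
By (E2), (E4) and (11), both-signal examples contribute $\Omega(n\Lambda^{-3})$, and hard-only examples contribute $O(n\Lambda^{-9})$. So $\Gamma_v=\Omega(n\Lambda^{-3})$ at every step.

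Each filter $(y,r)$ initially active on $v$ thus stays active and gains $2h\Gamma_v\|\nu\|^2$ per step. For each filter $(-y,r)$, every step in $\langle w_{-y,r},v\rangle$ is directed toward zero. Its absolute value stays below $\Lambda\sigma_0+4hn\|\nu\|^2$. Since $h\ll1$ and $\sigma_0\ll n\|\nu\|^2$, we obtain
$$y\phi_{\rm st}(v)=\Omega(\Lambda^{-3}n\|\nu\|^2).$$
The same bound holds for $v=\mu_y$, because the both-signal examples give $M_y(T)=\Omega(\Lambda^{-3}n\|\mu\|^2)$.

**Test error.** Every filter satisfies $\|\Pi_Sw_{s,r}\|\le2\sigma_0\sqrt D+4\Lambda\sqrt n\le3\sigma_0\sqrt D$. For a fresh noise patch, it follows that $|\phi_{\rm st}(\xi)|\le3\Lambda\sigma_0$ except with probability $4me^{-\Lambda^2/2}$. This is smaller than the contribution of either signal patch, which proves the first claim.

By a union bound, w.h.p. the student labels all $\mathrm{poly}(d)$ fresh inputs correctly. The new set then coincides with a correctly labeled sample that is independent of the candidate. The candidate has the same marginal law under both hypotheses, so the two joint laws differ by $o(1)$ in total variation. This proves the second claim. ∎
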